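# Resource Allocation with MDP-Induced Preferences: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

When resources determine which actions an agent may take in a Markov decision process (MDP), allocating the resources and planning with them are interdependent problems. Dolgov and Durfee showed that one mixed integer linear program, with one binary variable per agent and resource type, solves both exactly. We give a short, self-contained proof. Its one substantive step is that a policy keeping to the support of an optimal solution must be optimal, since otherwise moving slightly away from that policy would improve the solution. The proof needs no Bellman equation, no linear-programming duality, no analysis of basic solutions, and not even the fact that every feasible flow comes from a policy. We also give short proofs of the three accompanying theorems, on the generality of the model, the optimality of stationary deterministic policies, and NP-completeness.

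## 1. Introduction

The worth of a piece of equipment depends on what its owner can do with it. For an agent acting in a stochastic environment, a bundle of resources is worth the expected reward of the best policy that it makes executable. An allocator who works directly with these values faces one planning problem for each of exponentially many bundles.

Dolgov and Durfee (2006), building on their earlier work (Dolgov & Durfee, 2004, 2005), avoided this enumeration for non-consumable resources that are handed out once to otherwise independent agents. Their main result is that a compact mixed integer linear program (MILP) finds an optimal allocation together with optimal policies. Wu and Durfee (2010) extended the approach to repeated allocation, and de Nijs, Walraven, de Weerdt, and Spaan (2021) survey the surrounding area.

Our subject is the proof of this result. The original derivation first restricts attention to stationary deterministic policies, by citing the optimality theorem for discounted MDPs (Puterman, 1994, Theorem 6.2.10). It then identifies policies with solutions of the dual linear program, which we call flows. Finally, it expresses resource usage through step functions and linearizes them. The standard ways to justify the passage from flows to policies (d'Epenoux, 1963; Kallenberg, 1983; Puterman, 1994, Section 6.9) have their own prerequisites. One constructs the optimal value function and uses complementary slackness. Another inverts a matrix to realize each flow by a randomized policy, and then examines basic solutions to obtain a deterministic one.

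We replace this theory with one step. Take an optimal flow $x$, and let $y$ be the flow of any policy that keeps to the support of $x$. Then $x+\varepsilon(x-y)$ is a flow for small $\varepsilon>0$, and it needs no additional resources. It cannot be better than $x$, so $y$ cannot be worse than $x$. This shows at once that the MILP has the right value, that deterministic policies suffice, and how to read them off a solution.

The statement proved by this step (Lemma 1) is classical, and is usually obtained from complementary slackness. The perturbation is the familiar reason why a linear function maximized in the relative interior of a face is constant on that face. Subtracting the flow of a deterministic policy also has precedents, in the decomposition of network flows (Ford & Fulkerson, 1962) and the splitting of randomized policies (Feinberg & Rothblum, 2012). Our contribution is to show that one such subtraction, with no prior MDP theory, proves the whole allocation theorem.

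We also simplify the proof of NP-completeness. The original reduction, on which Wu and Durfee (2010) also rely, encodes KNAPSACK in a chain of states and rescales the rewards to cancel discounting. We encode VERTEX COVER in a single decision, so neither transitions nor discounting play a role. Covering reductions are common for related selection problems. Bhargav, Ghasemi, and Sundaram (2024) use them for sensors and actuators in factored MDPs. Closest to ours is the reduction of Zou et al. (2026) for a problem about agent memory, in which elements become contexts and sets become actions.

Section 2 develops everything we need about MDPs. Section 3 describes the single-agent model and states its three theorems, numbered as in the source. Section 4 proves the main result, without using those three theorems. Their proofs are in Appendix A, and Appendix B treats non-binary requirements.

## 2. Markov Decision Processes

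An MDP has finite nonempty sets $\mathcal S$ of states and $\mathcal A$ of actions, transition probabilities $p(\sigma|s,a)$, and real rewards $r(s,a)$. We fix a discount factor $\gamma\in[0,1)$ and an initial distribution $\alpha$, which may have zero entries. Policies may be randomized and history-dependent unless we say otherwise. A policy *uses* an action if it gives that action positive probability after some history, reachable or not.

Let $s_t$ and $a_t$ be the state and action at time $t$. The occupation measure of a policy $\pi$ and its expected discounted reward are

$$
x_\pi(s,a)=\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s,\ a_t=a),
\qquad
U(\pi)=r\cdot x_\pi=\sum_{s,a}r(s,a)\,x_\pi(s,a). \tag{1}
$$

A *flow* is a vector $x\ge0$, indexed by $\mathcal S\times\mathcal A$, such that

$$
\sum_a x(\sigma,a)=\alpha(\sigma)+\gamma\sum_{s,a}p(\sigma|s,a)\,x(s,a),
\qquad\forall\sigma\in\mathcal S. \tag{2}
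$$

Every $x_\pi$ is a flow. To see this, multiply the identity

$$
\Pr(s_{t+1}=\sigma)=\sum_{s,a}p(\sigma|s,a)\Pr(s_t=s,\ a_t=a)
$$

by $\gamma^{t+1}$, sum over $t\ge 0$, and add $\Pr(s_0=\sigma)=\alpha(\sigma)$. Also, summing (2) over $\sigma$ shows that every flow satisfies

$$
\sum_{s,a}x(s,a)=\frac1{1-\gamma}. \tag{3}
$$

A flow *uses* action $a$ if $x(s,a)>0$ for some $s$. For $B\subseteq\mathcal A$, let $F(B)$ be the set of flows that use only actions in $B$. This set is closed, and hence compact by (3). It contains $x_\pi$ whenever $\pi$ uses only actions in $B$.

Given a flow $x$, call a state $s$ *active* if $x(s,a)>0$ for some $a$. A policy *follows* $x$ if:

- in each active state $s$, it chooses only actions $a$ with $x(s,a)>0$;
- in the other states, it chooses only actions that $x$ uses.

Since $x\neq0$, there is a permitted choice in every state. Fixing one per state gives a stationary deterministic policy that follows $x$.

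**Lemma 1** *If $x$ maximizes $r\cdot x$ over $F(B)$, then every policy $\pi$ that follows $x$ uses only actions in $B$ and has $U(\pi)=r\cdot x$.*

**Proof:** By definition, $\pi$ uses only actions that $x$ uses. So $y=x_\pi$ lies in $F(B)$, and $r\cdot y\le r\cdot x$.

By (2), a state $\sigma$ is active if $\alpha(\sigma)>0$, or if $\gamma\,p(\sigma|s,a)\,x(s,a)>0$ for some $(s,a)$. Induction on $t$ therefore shows that, under $\pi$, we have $x(s_t,a_t)>0$ almost surely whenever $\gamma^t>0$. Hence $y$ vanishes wherever $x$ does.

For small $\varepsilon>0$, the vector

$$
x'=(1+\varepsilon)x-\varepsilon y
$$

is thus nonnegative and vanishes wherever $x$ does. It satisfies (2), being an affine combination of two solutions. So $x'\in F(B)$, and $r\cdot x'\le r\cdot x$ gives $r\cdot y\ge r\cdot x$. □

**Example 1** *Take one state, two actions with rewards $r_1$ and $r_2$, and $\gamma=1/2$. The vector $x=(1,1)$ is a flow. The policy that always takes the first action follows it and has flow $y=(2,0)$. If this policy earns less than $x$, then $r_1<r_2$, and $x'=(1-\varepsilon,1+\varepsilon)$ shows that $x$ was not optimal.* □

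## 3. Agent Model: MDPs with Resources and Capacities

The model of Dolgov and Durfee (2006) adds the following data to an MDP:

- A finite set $\mathcal O$ of resource types. Action $a$ requires, but does not consume, $\rho(a,o)\ge0$ units of resource $o$.
- A finite set $\mathcal C$ of capacities. A unit of resource $o$ takes up $\kappa(o,c)\ge0$ of capacity $c$, of which the agent has $\widehat\kappa(c)$.¹

A bundle $z\in\mathbb R_{\ge0}^{\mathcal O}$ *enables* the actions in

$$
\mathcal A(z)=\{a:\rho(a,o)\le z(o)\ \text{ for all }o\},
$$

and it *fits* the agent if $\sum_o\kappa(o,c)z(o)\le\widehat\kappa(c)$ for all $c$. A policy is *feasible* if some bundle that fits enables every action the policy uses. It is enough to test the smallest enabling bundle, so this is the constraint in program (9) of the source.

The model can express any monotone preferences over indivisible resources.

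**Theorem 1** *For every non-decreasing $f:\{0,\dots,k\}^{\mathcal O}\to\mathbb R$, there is an MDP with resource set $\mathcal O$ in which, for each $z\in\{0,\dots,k\}^{\mathcal O}$, the best policy using only actions in $\mathcal A(z)$ has value $f(z)$.*

**Proof:** See Appendix A.1. □

---

1. The source declares $\rho$ and $\kappa$ real-valued but treats them as nonnegative amounts. In particular, its proof of Theorem 2 assumes that lowering resource requirements preserves feasibility.

### 3.1 Properties of the Single-Agent Problem

Neither memory nor randomization helps an agent in this model.

**Theorem 2** *For every feasible policy $\pi$, there is a feasible stationary deterministic policy $d$ with $U(d)\ge U(\pi)$.*

**Proof:** See Appendix A.2. □

Finding the best feasible policy is nevertheless hard.

**Theorem 3** *It is NP-complete to decide, from rational model data and a rational threshold $Y$, whether some feasible policy has $U(\pi)\ge Y$. The problem is strongly NP-hard for each fixed rational $\gamma\in[0,1)$, even with binary requirements, one capacity, and unit capacity costs.*

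**Proof:** See Appendix A.3. □

The first sentence is the original theorem. The second comes from the simpler reduction and does not follow from the reduction from KNAPSACK.

## 4. Multiagent Resource Allocation

Now let $\mathcal M$ be a finite set of agents who share $\widehat\rho(o)$ units of each resource $o$. Agent $m$ has its own data $p^m,r^m,\alpha^m,\rho^m,\widehat\kappa^m$, and we mark the objects derived from them with the same superscript. Resources are allocated once, after which the agents' MDPs run independently. As in the main result of the source, requirements are binary: $\rho^m(a,o)\in\{0,1\}$. Nothing is then lost by taking bundles to be binary too.

A *plan* assigns each agent a bundle $\delta^m\in\{0,1\}^{\mathcal O}$ and a policy $\pi^m$. It is *feasible* if:

1. each $\delta^m$ fits agent $m$;
2. $\sum_m\delta^m(o)\le\widehat\rho(o)$ for every $o$;
3. each $\pi^m$ uses only actions in $\mathcal A^m(\delta^m)$.

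The allocation problem asks for a feasible plan with the greatest *welfare* $\sum_mU^m(\pi^m)$.

### 4.1 MILP Solution

Let $X>0$ be any upper bound on $\sum_{s,a}\rho^m(a,o)x^m(s,a)$ over all agents $m$, resources $o$, and flows $x^m$. By (3), we may take $X=1/(1-\gamma)$. Program (19) of Dolgov and Durfee (2006) is:

$$
\begin{aligned}
\max_{x,\delta}\quad&\sum_m r^m\cdot x^m\\
\text{subject to:}\quad
&\sum_a x^m(\sigma,a)-\gamma\sum_{s,a}p^m(\sigma|s,a)\,x^m(s,a)=\alpha^m(\sigma),&&\forall\sigma,m;\\
&\sum_o\kappa(o,c)\,\delta^m(o)\le\widehat\kappa^m(c),&&\forall c,m;\\
&\sum_m\delta^m(o)\le\widehat\rho(o),&&\forall o;\\
&\sum_{s,a}\rho^m(a,o)\,x^m(s,a)\le X\,\delta^m(o),&&\forall o,m;\\
&x^m\ge0,\quad\delta^m\in\{0,1\}^{\mathcal O},&&\forall m.
\end{aligned}\tag{4}
$$

It has $|\mathcal M||\mathcal S||\mathcal A|$ continuous variables and only $|\mathcal M||\mathcal O|$ binary ones.

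**Theorem 4 (main result)** *Program (4) is feasible if and only if a feasible plan exists. In that case, its optimal value is the maximum welfare. Moreover, if $(x,\delta)$ is any optimal solution and each $\pi^m$ follows $x^m$, then $(\delta,\pi)$ is a feasible plan of maximum welfare. In particular, the policies can be chosen stationary and deterministic.*

**Proof:** Consider the fourth constraint for a flow $x^m$. If $\delta^m(o)=1$, it holds by the choice of $X$. If $\delta^m(o)=0$, it says that $x^m$ uses no action requiring $o$. So the constraints of (4) say exactly that the bundles satisfy conditions 1 and 2, and that

$$
x^m\in F^m\big(\mathcal A^m(\delta^m)\big),\qquad\forall m. \tag{5}
$$

Every feasible plan therefore gives a feasible solution, with $x^m$ the occupation measure of $\pi^m$, whose objective value is the welfare of the plan.

Conversely, suppose that (4) is feasible. By compactness it has an optimal solution; let $(x,\delta)$ be any one. Each $x^m$ maximizes $r^m\cdot x^m$ over the set in (5), since it can be replaced by any other member of that set. By Lemma 1, any policies following the $x^m$ form, together with $\delta$, a feasible plan whose welfare is the optimal value of (4). By the preceding paragraph, no feasible plan does better. □

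The theorem covers the usual rule $\pi(s,a)=x(s,a)/\sum_b x(s,b)$. This rule follows $x$ once we assign some action used by $x$ to the states where the denominator vanishes. With one agent and $\widehat\rho\equiv1$, the theorem also proves the exactness of the single-agent program (15) of the source.

## 5. Generalizations and Conclusions

The proof of Theorem 4 uses one feature of the resource constraints: once the allocation is fixed, they only forbid certain actions. It therefore remains valid under arbitrary further restrictions on the allocation $\delta$, and it extends to non-binary requirements (Appendix B).

It does not extend to bounds on the expected consumption of a resource. There, a flow with the same or smaller support can violate a bound that $x$ satisfies, and randomization can be necessary.

In summary, the exactness of the allocation program follows from two elementary facts. Every policy produces a flow, and a policy that follows an optimal flow earns the value of that flow.

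## Appendix A. Proofs

### A.1 Proof of Theorem 1

Take one state and no capacities. For each $w\in\{0,\dots,k\}^{\mathcal O}$, create an action $a_w$ with requirements $\rho(a_w,\cdot)=w$ and reward $(1-\gamma)f(w)$.

Bundle $z$ enables exactly the actions $a_w$ with $w\le z$. By monotonicity, each of these pays at most $(1-\gamma)f(z)$ per step, so no policy using them earns more than $f(z)$. Repeating $a_z$ earns exactly $f(z)$. □

Dolgov and Durfee (2006) mention, without details, a construction with two states and exponentially many actions. The one above is a minor variant of that idea.

### A.2 Proof of Theorem 2

Let $B$ be the set of actions that $\pi$ uses. The compact set $F(B)$ contains $x_\pi$, so it contains a maximizer $x$ of $r\cdot x$. Let $d$ be a stationary deterministic policy that follows $x$. By Lemma 1, $d$ uses only actions in $B$, so it is feasible, and

$$
U(d)=r\cdot x\ge r\cdot x_\pi=U(\pi). \qquad\square
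$$

### A.3 Proof of Theorem 3

*Membership in NP.* By Theorem 2, a stationary deterministic policy $d$ serves as a certificate. We check feasibility on the bundle $z(o)=\max_s\rho(d(s),o)$. By (2), the numbers $u(s)=x_d(s,d(s))$ solve $(I-\gamma P_d^{T})u=\alpha$, where $P_d$ is the transition matrix of $d$. The matrix of this system is strictly diagonally dominant by columns, and hence nonsingular. Gaussian elimination thus gives $u$, and with it $U(d)$, in polynomial time.

*Hardness.* VERTEX COVER asks whether a given graph has a set of at most $k$ vertices meeting every edge. It is NP-complete (Karp, 1972), and we may assume that the graph has an edge. Construct the following instance, with threshold $Y=0$:

- The states are the edges. All are absorbing, and $\alpha$ is uniform.
- The actions are the vertices. Each requires one unit of a resource of its own.
- There is one capacity, with bound $k$, and every resource has cost $1$.
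- The reward $r(e,v)$ is $0$ if $v$ is an endpoint of $e$, and $-1$ otherwise.

A policy is feasible exactly when it uses at most $k$ vertices. Given a cover of size at most $k$, choosing in each edge an endpoint from the cover is feasible and earns $0$.

Conversely, suppose that a feasible policy has $U(\pi)\ge0$. No reward is positive, so its first reward is almost surely $0$. Every edge is the initial state with positive probability, so the vertices that the policy uses cover every edge.

For fixed $\gamma$, all numerators and denominators in the instance are polynomially bounded, which gives strong NP-hardness. □

## Appendix B. Non-binary Requirements

For arbitrary $\rho^m\ge0$, define plans as in Section 4, but with bundles $z^m\in\mathbb R_{\ge0}^{\mathcal O}$. In (4), replace $\delta^m$ by continuous variables $z^m\ge0$, add binary variables $\Delta^m(a)$, and replace the fourth constraint by

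$$
\sum_s x^m(s,a)\le X\Delta^m(a),
\qquad
\rho^m(a,o)\,\Delta^m(a)\le z^m(o),
\qquad\forall a,o,m. \tag{6}
$$

Here $X$ is any upper bound on $\sum_sx^m(s,a)$ over all agents, actions, and flows, such as $1/(1-\gamma)$.

Theorem 4 holds for this program as well. A feasible plan gives a solution of equal value, with $\Delta^m$ the indicator of $\mathcal A^m(z^m)$. Conversely, the feasible region is compact, because $0\le z^m\le\widehat\rho$. At an optimum, each $x^m$ is a best flow in $F^m(B^m)$, where

$$
B^m=\{a:\Delta^m(a)=1\}\subseteq\mathcal A^m(z^m).
$$

Lemma 1 then gives a feasible plan of the same value.

This also proves the exactness of the single-agent program (33) of the source. Its $|\mathcal C||\mathcal A|^{|\mathcal O|}$ capacity constraints say precisely that the bundle $z(o)=\max_a\rho(a,o)\Delta(a)$ fits, and this is the least bundle allowed by (6). With one agent and $\widehat\rho(o)=\max_a\rho(a,o)$, the two programs therefore have the same feasible pairs $(x,\Delta)$, although the one above has only polynomially many constraints.
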